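\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}

\title{Optimal Multiple Changepoint Detection with Arbitrary Metadata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a list of documented times (metadata) helps in finding mean shifts in a seasonal series with autoregressive errors. Li, Lund and Hewaarachchi showed that their Bayesian minimum description length estimator is consistent for a fixed number of fixed shifts whose spacings are proportional to the sample size $N$. With a new prior, consistency is proved here for growing numbers of shrinking shifts, with no spacing constraint on the search. Well separated documented changepoints are recovered exactly. For every metadata record, we also find the sharp signal strength needed to count a bounded number of changepoints whose regimes have length at least $\ell$ and each contain a documented time. It is $\sqrt{2\log\cN(\ell)}$, where $\cN(\ell)$ is a multiscale covering number of the record. For a short record this is $\sqrt{2\log\log(N/\ell)}$, whereas methods that ignore metadata need $\sqrt{2\log(N/\ell)}$.
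\end{abstract}

\section{Introduction}

A changepoint is a time at which the mean of a series jumps. Analysts often hold a list of times at which jumps are plausible, such as the relocation dates of a weather station. These lists, called metadata, may omit real changes and include times at which nothing happened.

\citet{LLH}, henceforth LLH, built metadata into a Bayesian minimum description length (BMDL), extending \citet{Davis2006} and \citet{LiLund}. Their main theorem says that the BMDL consistently estimates a fixed number of fixed shifts, with errors of order $O_P(1/N)$ in the relative locations. Both the true and the candidate regimes must have lengths proportional to the sample size $N$. The conclusion is the same with or without metadata, whose benefit is shown empirically.

Much sharper theory is now available when there is no metadata. For independent errors of known variance, \citet{Verzelen} show that a changepoint at distance $\ell$ from its nearest neighbor can be found once its squared energy, defined in \eqref{eq:energy}, exceeds a multiple of $\log(N/\ell)$. They use least squares with a multiscale penalty and obtain the optimal localization rate. \citet{JW} find the sharp energy $\sqrt{2\log(N/\ell)}+\sqrt{2\log m}$ for detecting $m$ changepoints in independent Gaussian noise, and \citet{DW} study the problem under false discovery rate control. These boundaries descend from the multiscale testing theory of \citet{DS} and \citet{CW}. Correlated errors are treated by \citet{Chakar}, \citet{CK} and \citet{CF}.

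Prior information on changepoint times also enters the algorithms of \citet{HS} and \citet{JC}. To our knowledge, no detection boundary has been established in the presence of such information.

The aim of this paper is to strengthen the LLH theorem so that it gives this boundary. The error parameters and seasonal means remain unknown, and the metadata record is arbitrary. Three results are proved.
\begin{enumerate}[(i)]
\item A BMDL with a new prior is consistent for growing numbers of shrinking shifts, without a spacing constraint. The order of the energy required is never above that of \citet{Verzelen}, apart from an arbitrarily slowly diverging term. At documented times, $\log(N/\ell)$ can drop to $\log\log(N/\ell)$.
\item At well separated documented times, the localization error is zero with probability tending to one, even when the shifts vanish.
\item A screened version of the estimator attains the sharp constant for counting changepoints. A matching lower bound holds for every metadata record.
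\end{enumerate}
The gains in (i) and (ii) are impossible for methods that ignore metadata.

Section \ref{sec:review} recalls the LLH result. Section \ref{sec:bmdl} constructs the new criterion, and Section \ref{sec:asym} states its properties. Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{A Brief Review of the BMDL}\label{sec:review}

The observations follow
\begin{equation}\label{eq:model}
X_t=s_t+\theta_t+\epsilon_t,\qquad \epsilon_t=\sum_{j=1}^p\phi_j\epsilon_{t-j}+Z_t,\qquad t=1,\ldots,N .
\end{equation}
The seasonal mean $s$ has known period $T$ and sums to zero over a period. The errors form a stationary causal autoregression of known order $p\ge0$, with $\mathrm{Var}(Z_t)=\sigma^2>0$.

A configuration $\eta$ consists of changepoints $1=\tau_0<\tau_1<\cdots<\tau_m<\tau_{m+1}=N+1$. Its regimes are $R_r=[\tau_{r-1},\tau_r)$, of lengths $N_r$, and $\theta_t=\mu_r$ on $R_r$. Intervals are sets of consecutive times, contained in $[1,N]$ unless stated otherwise. We write $x(J)=\sum_{t\in J}x_t$.

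A BMDL is the negative log likelihood, with the regime means integrated out and the other parameters estimated, plus the code length $-\log\pi(\eta)$. LLH give the means normal priors of variance $\nu\sigma^2$. They give the documented and undocumented times separate Beta-Binomial priors, and search over configurations with spacings at least $dN$ for a fixed $d>0$.

These priors must be changed if weak shifts are to be found. Take $p=0$, $T=1$, Gaussian errors, and one shift of size $\delta\sigma$ at $\lfloor N/2\rfloor$. Adding any admissible changepoint to the null model lowers the fit term of the LLH criterion by at most $O_P(1+N\delta^2)$. It raises the other terms by at least $\frac12\log(1+\nu dN)-O(1)$, even at a documented time. Hence $P(\hat m=1)\to0$ when $N\delta^2=o(\log N)$. The criterion below can be tuned to succeed whenever $N\delta^2\to\infty$ with $\delta$ bounded.

\section{A Multiscale Bayesian Minimum Description Length}\label{sec:bmdl}

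\subsection{Prior specifications}

Let $\D\subset[1,N]$ be the nonrandom set of documented times. By convention, $1,N\in\D$. A dyadic cell is a set $((i-1)2^j,i2^j]$ with $i\ge1$ and $0\le j\le\lceil\log_2N\rceil$. For $1\le\ell\le N$, define
\[
\cN(\ell)=\#\{\text{dyadic cells of length at least $\ell$ that meet }\D\}.
\]
Then $\cN$ is nonincreasing, $\cN(N)=1$, and
\begin{equation}\label{eq:Nbound}
\cN(\ell)\le\min\{4N/\ell,\ |\D|\log_2(4N/\ell)\}.
\end{equation}

An interval $I$ can be described by naming a window $K$ that meets $\D$, and then giving the position of $I$ within $K$. This suggests the code length
\begin{equation}\label{eq:kappa}
\kappa(I)=\min\left\{\log\cN(|K|)+\log\frac{|K|}{|I|}:\ K\supset I\text{ an interval},\ K\cap\D\ne\emptyset\right\}.
\end{equation}
Taking $K=[1,N]$ gives $\kappa(I)\le\log(N/|I|)$ for every record. If $I$ meets $\D$, taking $K=I$ gives $\kappa(I)\le\log\cN(|I|)$.

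Put $w(I)=\kappa(I)+q$, and let $m^{(1)}$ be the number of undocumented changepoints in $\eta$. The prior is $\pi(\eta)\propto e^{-\pen(\eta)}$, where
\begin{equation}\label{eq:pen}
\pen(\eta)=L\sum_{r=1}^{m+1}w(R_r)+\beta m^{(1)}
\end{equation}
and $L,q,\beta$ are hyper-parameters. This is a product partition prior \citep{BH}. With $\log(N/|I|)$ in place of $\kappa(I)$ and $\beta=0$, it has the form of the penalty of \citet{Verzelen}.

\subsection{The BMDL expression}

Let $\Phi$ be the $N\times N$ lower triangular Toeplitz matrix with first column $(1,-\phi_1,\ldots,-\phi_p,0,\ldots,0)'$. We use the Gaussian likelihood with presample errors set to zero. The regime means are encoded with the Jeffreys density $|\mathcal I/2\pi|^{1/2}$, where $\mathcal I$ is their Fisher information. Integrating them out is then the same as maximizing over them. Up to a constant,
\begin{equation}\label{eq:bmdl}
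\mathrm{BMDL}(\eta)=\frac N2\log\hat\sigma^2(\eta)+\pen(\eta),\qquad
\hat\sigma^2(\eta)=\min_{s,\mu,\phi}\frac{\|\Phi(X-s-\theta)\|^2}{N}.
\end{equation}
The \emph{BMDL estimator} minimizes \eqref{eq:bmdl} over all configurations with $m\le N/\log N$. This cap excludes saturated fits, and Lemma \ref{lem:nuis} shows that the minimizer lies far below it.

\subsection{BMDL optimization}\label{sec:opt}

The criterion has a version that can be minimized exactly. Cut $[p+1,N]$ into blocks of length $T\lceil\sqrt{\log N}\rceil$, dropping an incomplete last block. Regress $X_t$ on its $p$ lags, zero-sum seasonal effects, and one intercept per block. This gives $\hat\phi$ and $\hat\sigma^2$. It also gives $\hat s$, on inverting the fitted filter on periodic sequences. Prewhiten the data, in the spirit of \citet{Chakar}:
\[
Y=\hat\Phi(X-\hat s)/\hat\sigma .
\]
The \emph{prewhitened estimator} minimizes
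\begin{equation}\label{eq:ls}
\tfrac12\|Y-g\|^2+\pen(\eta)
\end{equation}
over all $\eta$ and all $g$ that are constant on its regimes. The values $\kappa(I)+\log|I|$ can be computed recursively from the one-point extensions of $I$, and \eqref{eq:ls} is additive over regimes. Dynamic programming therefore takes $O(N^2)$ operations.

For the sharp constant, fix $\varepsilon\in(0,1)$ and define the \emph{screened estimator} as follows.
\begin{enumerate}
\item \emph{Scan.} A triplet is $1\le t_1<t_2<t_3\le N+1$, all multiples of some $2^j$, $j\ge0$, with $t_3-t_1\le q2^j$. Its span is $S=[t_1,t_3)$. Its contrast $f$ is a unit vector that sums to zero, vanishes off $S$, and is constant on $[t_1,t_2)$ and on $[t_2,t_3)$. Call $S$ significant if some triplet with this span has
\[
|\langle f,Y\rangle|>(1+\varepsilon)\sqrt{2w(S)}.
\]
If no span is significant, report no changepoints. Otherwise let $\tilde m$ be the largest number of disjoint significant spans.
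\item \emph{Average.} Cut each inclusion-minimal significant span $S$, from its left end, into pieces of length $\lceil|S|/q^2\rceil$, the last possibly shorter. The endpoints of all pieces divide $[1,N]$ into bins. Let $\bar Y$ replace $Y$ by its average in each bin.
\item \emph{Select.} Minimize \eqref{eq:ls} with $\bar Y$ in place of $Y$, with $\beta=0$, and with $\tilde w=w/\sqrt q+\log(2\tilde m)$ in place of $w$.
\item \emph{Relocate.} Keep the fitted levels. Move each changepoint separately to the time $t$ that minimizes $\frac12\|Y-g\|^2+\beta\one(t\notin\D)$, among times strictly between the midpoints of its two fitted regimes.
\end{enumerate}
Sparse triplets and the count $\tilde m$ come from \citet{JW}. The use of narrowest significant intervals follows \citet{BCF}, and \citet{YZ} apply an MDL after a scan.

\section{Asymptotic Properties of the Multiscale BMDL}\label{sec:asym}

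From now on, parameters without hats are the true ones, and $m^0$ is the true number of changepoints. Let $\omega=\sigma/(1-\sum_j\phi_j)$ be the long-run standard deviation. For the $r$th changepoint, define the standardized shift, the spacing and the energy $E_r$ by
\begin{equation}\label{eq:energy}
\delta_r=\frac{|\mu_{r+1}-\mu_r|}{\omega},\qquad \ell_r=\min(N_r,N_{r+1}),\qquad E_r^2=\delta_r^2\frac{N_rN_{r+1}}{N_r+N_{r+1}} .
\end{equation}
Put $G_r=[\tau_r-\ell_r,\tau_r+\ell_r)$ and $w_r=w(G_r)$. Then
\begin{equation}\label{eq:wr}
w_r\le q+\log(N/\ell_r)\ \text{ always},\qquad w_r\le q+\log\cN(\ell_r)\ \text{ if }G_r\cap\D\ne\emptyset .
\end{equation}

The configuration, the regime means and $\D$ may depend on $N$ in any way, subject to the following assumptions.
\begin{enumerate}
\item[(A1)] $T$, $p$, $s$, $\phi$ and the law of $Z_t$ are fixed. The $Z_t$ are iid with mean zero, and $Ee^{uZ_t}\le e^{\varsigma\sigma^2u^2/2}$ for all real $u$ and some $\varsigma\ge1$.
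\item[(A2)] $\max_r|\mu_r|\le B\omega$ for a fixed unknown $B$, and $m^0=o(N/\log N)$.
\item[(A3)] $L$ is fixed, $q\to\infty$, $q=O(\log N)$, and $0\le\beta\le q$.
\end{enumerate}

\begin{theorem}[Consistency and localization]\label{thm:main}
There are constants $L_0,A_1\ge2$, depending only on $p$ and $\varsigma$, with the following property. Assume (A1)--(A3) and $L\ge L_0$. Call $\tau_r$ strong if $E_r^2\ge A_1Lw_r$. Then the BMDL estimator and the prewhitened estimator satisfy the following on an event whose probability tends to one.
\begin{enumerate}[(a)]
\item Put $\tau_{-1}=1$ and $\tau_{m^0+2}=N+1$. For $0\le r\le m^0+1$, the range $[\frac{\tau_{r-1}+\tau_r}2,\frac{\tau_r+\tau_{r+1}}2]$ contains at most one point among $1$, $N+1$ and the estimated changepoints. In particular, $\hat m\le m^0$.
\item Every strong $\tau_r$ has an estimated changepoint $\hat\tau_r$ with $|\hat\tau_r-\tau_r|<\ell_r/4$ and
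\begin{equation}\label{eq:loc}
\tfrac18\delta_r^2|\hat\tau_r-\tau_r|+\beta\{\one(\hat\tau_r\notin\D)-\one(\tau_r\notin\D)\}\le V_r .
\end{equation}
The $V_r$ are random variables with $P(V_r\ge x)\le Ce^{-cx}$ for $x\ge0$, where $C,c>0$ do not depend on $N$, $r$ or $\D$.
\end{enumerate}
If all changepoints are strong, then $P(\hat m=m^0)\to1$.
\end{theorem}

In the LLH setting, $E_r^2$ is of order $N$, so all changepoints are strong. With bounded $\beta$, Theorem \ref{thm:main} gives their conclusions $P(\hat m=m^0)\to1$ and $|\hat\tau_r-\tau_r|/N=O_P(1/N)$. Letting $\beta$ diverge gives more.

\begin{corollary}[Exact recovery at documented times]\label{cor:exact}
Under the conditions of Theorem \ref{thm:main}, let $\tau_r$ be strong, and let $h_r$ be its distance to $\D\setminus\{\tau_r\}$.
\begin{enumerate}[(a)]
\item If $\tau_r\in\D$ and $\min(\beta,\delta_r^2h_r)\to\infty$, then $P(\hat\tau_r=\tau_r)\to1$. If all changepoints are strong and documented, and $\min_r\min(\beta,\delta_r^2h_r)/\log(m^0+1)\to\infty$, then $P(\hat\eta=\eta)\to1$.
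\item In all cases, $\delta_r^2|\hat\tau_r-\tau_r|=O_P(1+\beta)$. This improves to $O_P(1)$ if $\tau_r\in\D$ or $\delta_r^2h_r\ge16\beta$.
\end{enumerate}
\end{corollary}

Without metadata, the best possible error for a small shift has order $\delta_r^{-2}$ \citep{Verzelen}. Part (a) removes this error. Its price is the factor $\beta$ in part (b), which applies only near documented times and may diverge arbitrarily slowly. Some unbounded factor is unavoidable, as with Hodges' superefficient estimator.

\begin{proposition}[The price of exact recovery]\label{prop:price}
Let the errors be Gaussian. Let $P_t$ be the law of the data with a single shift from $0$ to $\delta\omega$ at time $t$, where $0<\delta\le1$ and $N\delta^2\to\infty$. Put $\tau=\lfloor N/2\rfloor$. If an estimator has $P_\tau(\hat\tau=\tau)\to1$, then $P_{\tau+d}(\hat\tau=\tau)\to1$ for some integers $d\le N/4$ with $\delta^2d\to\infty$.
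\end{proposition}

The next two theorems identify the exact constant.

\begin{theorem}[Consistency after screening]\label{thm:screen}
Assume (A1)--(A3), Gaussian errors and $L\ge L_0$. Suppose that every changepoint satisfies
\[
E_r\ge(1+2\varepsilon)\left(\sqrt{2w_r}+\sqrt{2\log m^0}\right)\qquad\text{and}\qquad E_r^2\ge A_1L\log m^0 .
\]
Then, with probability tending to one, the screened estimator has $\hat m=m^0$ and satisfies \eqref{eq:loc} for all $r$.
\end{theorem}

Fix $B\ge3$. Let $\mathcal F(\ell,M,E)$ be the class of step functions bounded by $B\omega$ that have at most $M$ changepoints, all of energy at least $E$, and whose regimes each have length at least $\ell$ and meet $\D$. The last requirement holds, in particular, when all changepoints are documented.

\begin{theorem}[The sharp boundary for every metadata record]\label{thm:sharp}
Assume (A1), (A3), Gaussian errors and $L\ge L_0$. Let the records $\D$ be arbitrary. Suppose that $\cN=\cN(\ell)\to\infty$, $\ell\ge\log\cN$, and $2\le M\le\cN^{1/(A_1L)}$. Put
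\[
E^*=\sqrt{2\log\cN}+\sqrt{2\log M}.
\]
\begin{enumerate}[(a)]
\item If $q=o(\log\cN)$, then the screened estimator satisfies
\[
\sup_{\theta\in\mathcal F(\ell,M,(1+3\varepsilon)E^*)}P_\theta(\hat m\ne m^0)\longrightarrow0 .
\]
\item If $\log M=o(\log\cN)$ or $\log\log(4N/\ell)=o(\log\cN)$, then every estimator, even one that knows $s$, $\phi$ and $\sigma$, satisfies
\[
\liminf_{N\to\infty}\ \sup_{\theta\in\mathcal F(\ell,M,(1-\varepsilon)E^*)}P_\theta(\hat m\ne m^0)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

For bounded $M$, the boundary takes the following forms to first order.
\begin{center}
\begin{tabular}{l|l}
Documented times & Boundary\\ \hline
all times & $\sqrt{2\log(N/\ell)}$\\
$N^\alpha$ evenly spaced times, $\ell\le N^{1-\alpha}$ & $\sqrt{2\alpha\log N}$\\
a bounded number of times & $\sqrt{2\log\log(N/\ell)}$
\end{tabular}
\end{center}
The first record is uninformative, and its boundary agrees with \citet{CW} and \citet{JW}. The record $\D=\{1,N\}$ gives the single changepoint boundary of \citet{Verzelen}. These two known rates are thus the extremes of one formula.

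Any configuration with at most two changepoints has a documented time in each regime for some record of three times. By the first line of the table, an estimator that ignores metadata needs energy $\sqrt{2\log(N/\ell)}$ to succeed for all such records. The screened estimator needs only the energy in the last line.

\section{Discussion}\label{sec:disc}

The value of a metadata record for detection is measured by $\cN(\ell)$. The estimators use this information without relying on its accuracy: the first bound in \eqref{eq:wr} holds even if every documented time is wrong.

The results have some limits. They are asymptotic and assume bounded means, whereas \citet{Verzelen} give finite sample bounds with unbounded shifts. \citet{CK} allow heavier tails and more general dependence. The constants $L_0$ and $A_1$ are not evaluated, so $L$ would need calibration in practice. The sharp constant for larger $M$ than in Theorem \ref{thm:sharp}, and the bivariate model of LLH, are not treated.

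\appendix
\section{Theoretical Results and Proofs}

Sections \ref{app:code} and \ref{app:nuis} reduce the problem to a deterministic one, which Section \ref{app:det} solves. The remaining sections prove the results of Section \ref{sec:asym}.

The letter $A$ denotes constants that depend only on $p$ and $\varsigma$, and never on $L$. The positive constants $C$ and $c$ may depend on all fixed quantities. Constants may change from line to line, and $N$ is taken sufficiently large. In particular, $q$ exceeds any given constant.

\subsection{Behavior of the code lengths and partial sums}\label{app:code}

An interval $J$ has \emph{type} $(j,i)$ if $2^{j-1}<|J|\le2^j$ and its first time lies in the $i$th dyadic cell of length $2^j$. Let $\kappa_{j,i}$ be the least value of $\kappa$ on this type.

\begin{lemma}\label{lem:code}
For intervals $J\subset I$,
\begin{equation}\label{eq:reg}
0\le w(J)-w(I)\le\log(|I|/|J|).
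\end{equation}
For each $a>1$, the sum $\sum_{j,i}e^{-a\kappa_{j,i}}$ is bounded uniformly in $N$ and $\D$.
\end{lemma}

\begin{proof}
A window admissible for $I$ in \eqref{eq:kappa} is admissible for $J$, which gives the upper bound. If $K$ is optimal for $J$, then $K\cup I$ is admissible for $I$, and
\[
\frac{|K\cup I|}{|I|}\le\frac{|K|+|I|-|J|}{|I|}\le\frac{|K|}{|J|}.
\]
Since $\cN$ is nonincreasing, the lower bound follows.

Let $J$ and its window $K$ attain $\kappa_{j,i}$, with $2^{j+d-1}<|K|\le2^{j+d}$ and $d\ge0$. Let $Q$ be a cell of length $2^{j+d}$ containing a point of $K\cap\D$. Then $e^{\kappa_{j,i}}\ge\cN(|Q|)2^{d-1}$. The interval $J$ lies within $Q$ and its two neighbors, so each pair $(Q,d)$ arises from at most $3\cdot2^d$ types. List the cells meeting $\D$ by decreasing length. The $k$th has $\cN(|Q|)\ge k$. The sum is thus at most $\sum_{k\ge1}k^{-a}\sum_{d\ge0}3\cdot2^{d-a(d-1)}<\infty$.
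\end{proof}

Since $x\log(1/x)\le1-x$, any weight $w\ge1$ satisfying \eqref{eq:reg} also satisfies
\begin{equation}\label{eq:mono}
|J|w(J)\le|I|w(I)\qquad\text{for }J\subset I .
\end{equation}

\begin{lemma}\label{lem:noise}
For every finite interval $G$ of integers,
\begin{equation}\label{eq:max}
P\Big(\max_{J\subset G}|\epsilon(J)|>x\Big)\le2e^{-cx^2/|G|}.
\end{equation}
With probability tending to one, for all intervals $J\subset[1,N]$ and $0\le j\le p$,
\[
|Z(J)|\le8\sigma\sqrt{\varsigma|J|w(J)},\qquad|\epsilon(J-j)|\le C\sqrt{|J|w(J)} .
\]
\end{lemma}

\begin{proof}
Doob's inequality gives $P(\max_{J\subset G}|Z(J)|>x)\le2\exp\{-x^2/(8\varsigma\sigma^2|G|)\}$. By causality, $\epsilon$ is an absolutely summable combination of shifts of $Z$. The triangle inequality for the sub-Gaussian norm gives \eqref{eq:max}.

All intervals $J$ of type $(j,i)$ lie in one $G$ with $|G|=2^{j+1}<4|J|$. Hence the bounds fail on this type with probability at most $Ce^{-2(\kappa_{j,i}+q)}$. Sum over types using Lemma \ref{lem:code}.
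\end{proof}

\subsection{Asymptotic behavior of the estimators of $s$, $\phi$ and $\sigma^2$}\label{app:nuis}

\begin{lemma}\label{lem:nuis}
The minimum defining the BMDL estimator is attained with probability tending to one. The resulting $\hat s,\hat\phi,\hat\sigma^2$ are consistent, and $\hat m=o_P(N/\log N)$. The regression estimators of Section \ref{sec:opt} are also consistent.
\end{lemma}

\begin{proof}
Use the blocks of Section \ref{sec:opt}. Consider any candidate with at most $N/\log N$ changepoints and parameters $s^*,\mu^*,\phi^*$. Discard a block if it, or the $p$ preceding times, contains a true or candidate changepoint. This discards $O(N/\sqrt{\log N})$ times.

On a retained block, the filtered residual is $a'\mathbf e_t+u_t$ plus a constant. Here $a=(1,-\phi_1^*,\ldots,-\phi_p^*)'$ and $\mathbf e_t=(\epsilon_t,\ldots,\epsilon_{t-p})'$. The zero-sum periodic sequence $u$, viewed as a vector in $\mathbb R^T$, is $s-s^*$ filtered by $\phi^*$. Let $x_t$ consist of $\mathbf e_t$ minus its block mean, followed by the $T$ season indicators. Minimizing over the block constants shows that the residual sum of squares satisfies
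\[
\mathrm{RSS}\ge\sum_{t\text{ retained}}\{(a',u')x_t\}^2 .
\]

Let $\Gamma_k$ be the covariance matrix of $k$ consecutive errors. The block means tend to zero in mean square. By the ergodic theorem, $N^{-1}\sum x_tx_t'$, taken over all blocks, tends in probability to the positive definite matrix $\mathrm{diag}(\Gamma_{p+1},I_T/T)$. Fourth moments are bounded, so by the Cauchy--Schwarz inequality the discarded times contribute $o_P(1)$, uniformly over candidates. Hence, uniformly,
\begin{equation}\label{eq:rss}
\frac{\mathrm{RSS}}N\ge\{1-o_P(1)\}\left\{\sigma^2+(\phi^*-\phi)'\Gamma_p(\phi^*-\phi)+\frac{\|u\|^2}T\right\}.
\end{equation}
The profile RSS is continuous in $\phi^*$, and \eqref{eq:rss} makes it coercive. So the minimum is attained.

At the true parameters, $\mathrm{RSS}/N\to\sigma^2$ in probability, and $\pen(\eta)\le C(m^0+1)\log N=o(N)$. Comparing the minimizer with the truth and using \eqref{eq:rss} gives $\hat\sigma^2\to\sigma^2$, $\hat\phi\to\phi$ and $u\to0$ in probability, as well as $\pen(\hat\eta)=o_P(N)$. A causal filter is invertible on periodic sequences, so $\hat s\to s$.

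At most two disjoint intervals share a type. By Lemma \ref{lem:code}, the fitted regimes therefore satisfy $\sum_Re^{-2\kappa(R)}\le C$. Jensen's inequality gives $\pen(\hat\eta)\ge\frac12(\hat m+1)\log\{(\hat m+1)/C\}$, and hence $\hat m=o_P(N/\log N)$.

The bound \eqref{eq:rss} also holds for the block regression. At the true parameters, suitable intercepts make its residuals equal to $Z_t$ on retained blocks and $Z_t+O(1)$ on the others. Consistency follows in the same way.
\end{proof}

For either set of estimators, put
\[
\hat\omega=\frac{\hat\sigma}{1-\sum_j\hat\phi_j},\qquad \Psi=\frac{\hat\Phi}{1-\sum_j\hat\phi_j},\qquad\vartheta=\frac\theta{\hat\omega},\qquad z=\frac{\hat\Phi(\epsilon+s-\hat s)}{\hat\sigma}.
\]
For the regression estimators, also put $\xi=Y-\vartheta=z+\Psi\vartheta-\vartheta$.

Let $\Omega_N$ be an event, of probability tending to one, on which the following hold. The bounds of Lemma \ref{lem:noise} are valid, the estimation errors in Lemma \ref{lem:nuis} are at most a nonrandom $o(1)$, the BMDL estimator has $\hat m+2\le N/\log N$, and the $p$ presample errors are at most $q^{1/4}$ in modulus.

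On $\Omega_N$, interval sums of $s-\hat s$ are bounded by periodicity. Interval sums of $\Psi\vartheta-\vartheta$ are bounded because $\vartheta$ is bounded and the coefficients of $\Psi$ sum to one. Therefore, uniformly in $J$, both $z(J)$ and $\xi(J)$ have the form
\begin{equation}\label{eq:z}
\frac{Z(J)}{\hat\sigma}+\sum_{j=1}^p\frac{\phi_j-\hat\phi_j}{\hat\sigma}\,\epsilon(J-j)+O(q^{1/4}).
\end{equation}
By Lemma \ref{lem:noise}, both are at most $9\sqrt{\varsigma|J|w(J)}$ in modulus.

\subsection{Behavior of the minimizing configuration}\label{app:det}

This section is deterministic and uses only the following conditions.
\begin{enumerate}
\item[(D1)] $\Psi$ is lower triangular Toeplitz, with coefficients $\psi_0,\ldots,\psi_p$ that sum to one. The step function $\vartheta$ has changepoints $\tau_r$. The quantities $\sum_j|\psi_j|$, $\|\Psi^{-1}\|$ and $\|\vartheta\|_\infty$ are at most $C$.
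\item[(D2)] The weight $w$ satisfies \eqref{eq:reg} and $q\le w\le C\log N$, where $q\to\infty$ and $0\le\beta\le q$.
\item[(D3)] $|z(J)|\le20\sqrt{\varsigma|J|w(J)}$ for every interval $J$.
\item[(D4)] With $F(g)=\frac12\|z-\Psi(g-\vartheta)\|^2$, the pair $(\hat\eta,\hat g)$ minimizes $F(g)+\pen(\eta)$ among fits with at most $\hat m+2$ changepoints.
\end{enumerate}
In the four lemmas below, $L\ge L_0$ for a sufficiently large constant $L_0$ depending only on $p$ and $\varsigma$.

The filter couples neighboring regimes. The first lemma shows that the fitted levels are bounded, which makes this coupling negligible.

\begin{lemma}\label{lem:bounded}
There is a constant $H$ such that $\|\hat g\|_\infty\le H$.
\end{lemma}

\begin{proof}
Take $H\ge\max(1,\|\vartheta\|_\infty,\|\Psi\vartheta\|_\infty)$. In this proof, $C$ does not depend on $H$. Call a fitted regime large if its level exceeds $H$ in modulus. Link two large regimes if their distance is at most $p+1$. Suppose that $I_1,\ldots,I_k$ form a connected component, with union $U$. Put $n=|U|$ and $W=\sum_iw(I_i)$, so that $k\le W/q$. Every time outside $U$ but within $p+1$ of it has $|\hat g_t|\le H$.

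Call the first $p$ times of each $I_i$, and the $p$ times following it, edge times. Call the rest of $I_i$ its core. Let $f$ be constant on each $I_i$ and zero off $U$. Then $\Psi f=f$ on the cores, and $\Psi f$ vanishes off the cores and edge times. By \eqref{eq:reg}, each core or edge singleton belonging to $I_i$ has weight at most $w(I_i)+\log(|I_i|+p)$. Condition (D3) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chi}
|\langle\Psi f,z\rangle|\le\chi\|\Psi f\|,\qquad\chi^2=A(W+n).
\end{equation}

Let $u=\hat g\one_U$ and $y=\|\Psi u\|$. Then $H^2n\le H\|u\|_1\le\|u\|^2\le Cy^2$. Stationarity of $F$ in the direction $u$ gives
\[
y^2=\langle\Psi u,z\rangle+\langle\Psi'\Psi u,\vartheta\rangle-\langle\Psi'\Psi u,\hat g-u\rangle
\le Ay\sqrt W+\frac{Cy^2}H+CHy\sqrt k .
\]
The last term uses that at most $2pk$ times outside $U$ lie within $p$ of it. Fix $H$ so large that $C/H\le1/2$. Since $k\le W/q$, we obtain $y^2\le AW$. The cores give $H^2(n-pk)\le y^2$. Hence $H^2n\le AW$ and $\chi^2\le AW$.

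If $U\ne[1,N]$, merge each maximal run of $U$ into an adjacent fitted regime, whose level it takes. By \eqref{eq:reg}, the penalty falls by at least $LW$. If $U=[1,N]$, then $N\le AW$ forces $k\ge2$. In that case use the single regime with level zero, and the penalty falls by at least $LW/2$.

In both cases the new fit $g$ is bounded by $H$ within distance $p$ of $U$. Let $\rho$ be the norm of $\Psi(g-\vartheta)$ on the cores and edge times. Then $\rho^2\le4H^2n+CH^2k\le AW$. Applying \eqref{eq:chi} to $f=\hat g-g$ gives
\[
F(g)-F(\hat g)\le-\tfrac12\|\Psi f\|^2+(\chi+\rho)\|\Psi f\|\le\tfrac12(\chi+\rho)^2\le AW .
\]
This contradicts (D4) when $L>2A$.
\end{proof}

Let $\|g\|_\infty\le H$, $e=g-\vartheta$ and $|x|\le2H$. The vectors $\Psi\one_J$ and $\Psi'\Psi\one_J$ differ from $\one_J$ by bounded amounts, at $O(p)$ times near the ends of $J$. With $\zeta(J)=\langle\Psi\one_J,z\rangle$, it follows that
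\begin{equation}\label{eq:move}
F(g+x\one_J)-F(g)=x\,e(J)+\tfrac12x^2|J|+\mathcal R,\qquad\mathcal R=-x\zeta(J)+O(1).
\end{equation}
Applying (D3) to singletons gives $|\zeta(J)-z(J)|\le C\sqrt{w(J)+\log(|J|+p)}$. Since $w\ge q\to\infty$ and $x$ is bounded,
\begin{equation}\label{eq:rem}
|\mathcal R|\le A|x|\sqrt{|J|w(J)}+w(J).
\end{equation}
From now on, $e=\hat g-\vartheta$.

\begin{lemma}\label{lem:insert}
If the interval $J$ lies in a fitted regime $I$, then $|e(J)|\le A\sqrt{L|J|w(J)}$.
\end{lemma}

\begin{proof}
Suppose first that each component of $I\setminus J$ has length at least $|J|/2$. By \eqref{eq:reg}, each has weight at most $w(J)+\log3$. Making $J$ a separate regime thus adds at most $6Lw(J)$ to the penalty. Use \eqref{eq:move} with $x=-e(J)/|J|$, and put $y=|e(J)|/\sqrt{|J|}$. Then (D4) gives $y^2/2\le Ay\sqrt{w(J)}+7Lw(J)$, which proves the claim in this case.

In general, let $\tilde J$ be $J$ together with the components of $I\setminus J$ that are shorter than $J$. The first case applies to $\tilde J$ and to each added component. Subtract, and use \eqref{eq:mono} and $|\tilde J|w(\tilde J)\le3|J|w(J)$.
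\end{proof}

\begin{lemma}\label{lem:spurious}
Statement (a) of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
Call a fitted regime $I=[t_1,t_2)$ redundant if there is an integer $t\in[t_1,t_2]$ such that each of $[2t_1-t,t)$ and $[t,2t_2-t)$ is empty or lies in one true regime. If (a) fails for some $r$, then that range contains both ends of a fitted regime. This regime is redundant, with $t$ the point of $[t_1,t_2]$ nearest to $\tau_r$.

Take a shortest redundant regime $I$. Write $a$ for its fitted level, $w=w(I)$, $d_1=t-t_1$ and $d_2=t_2-t$. The argument is symmetric in left and right, so assume $d_2\ge d_1$.

The next three paragraphs use only $d_2\ge|I|/L$. Let $\mu$ be the value of $\vartheta$ on $[t,t_2+d_2)$. Since $t_2\le N$, there is a next fitted regime $I_+$, with level $a_+$. We have $|I_+|>d_2/2$, since otherwise $I_+$ would be a shorter redundant regime.

Put $J=[t,t_2)$, $d'=\lceil d_2/4\rceil$ and $J'=[t_2,t_2+d')\subset I_+$. By \eqref{eq:reg}, both intervals have weight at most $w+\log(8L)\le2w$. Lemma \ref{lem:insert} bounds $|a-\mu|$ and $|a_+-\mu|$, and gives
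\begin{equation}\label{eq:levels}
|a_+-a|\le A\sqrt{Lw/d_2}.
\end{equation}

Extend $I$ over $J'$. Either $I_+$ disappears or at least a third of it remains. So the penalty rises by at most $L\log3+\beta\le2w$. Put $\gamma=\{(a_+-\mu)^2-(a-\mu)^2\}/2$. By \eqref{eq:move}--\eqref{eq:levels}, $F$ changes by at most $-d'\gamma+A\sqrt L\,w$. Condition (D4) and $d_2\le4d'$ give
\begin{equation}\label{eq:gamma}
d_2\gamma\le A\sqrt L\,w .
\end{equation}
Consequently, giving $J$ the level $a_+$ raises $F$ by at most $A\sqrt L\,w$.

If $d_1\ge|I|/L$, the same reasoning applies on the left. Dividing $I$ at $t$ between its two neighbors then raises $F$ by at most $A\sqrt L\,w$.

If $d_1<|I|/L$, give all of $I$ the level $a_+$. When $J_1=[t_1,t)$ is nonempty,
\[
d_1w(J_1)\le d_1w+d_1\log(|I|/d_1)\le2|I|w/L,
\]
so Lemma \ref{lem:insert} gives $|e(J_1)|\le A\sqrt{|I|w}$. Put $x=a_+-a$. Since $d_2\ge|I|/2$, \eqref{eq:levels} gives $|x|\le A\sqrt{Lw/|I|}$. By \eqref{eq:move}, \eqref{eq:rem} and \eqref{eq:gamma}, $F$ rises by
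\[
d_2\gamma+x\,e(J_1)+\tfrac12x^2d_1+\mathcal R\le A\sqrt L\,w .
\]

In both cases $I$ disappears and its neighbors do not shrink. The penalty thus falls by at least $Lw-\beta\ge(L-1)w$. For large $L_0$, this contradicts (D4).
\end{proof}

\begin{lemma}\label{lem:detect}
There is a constant $A_1$, depending only on $p$ and $\varsigma$, with the following property. Let $\Delta_r$ be the size of the jump of $\vartheta$ at $\tau_r$, and suppose that $\Delta_r^2\ell_r\ge A_1Lw(G_r)/4$. Then some fitted changepoint $\hat\tau_r$ has $|\hat\tau_r-\tau_r|<\lfloor\ell_r/4\rfloor$. The fitted levels on its two sides are within $\Delta_r/8$ of the corresponding levels of $\vartheta$.
\end{lemma}

\begin{proof}
Since $\Delta_r\le C$, we have $\ell_r\ge cq$. Put $h=\lfloor\ell_r/4\rfloor$. Every interval of length $h$ in $G_r$ has weight at most $2w(G_r)$. If it lies in one true regime and one fitted regime, Lemma \ref{lem:insert} gives $|e|\le A\sqrt{Lw(G_r)/\ell_r}$ on it. This is at most $\Delta_r/8$ for large $A_1$.

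The intervals $[\tau_r-h,\tau_r)$ and $[\tau_r,\tau_r+h)$ therefore cannot lie in the same fitted regime. This yields $\hat\tau_r$. By Lemma \ref{lem:spurious}, it is the only fitted changepoint within $2h$ of $\tau_r$. Now apply the same bound to $[\tau_r-2h,\tau_r-h)$ and $[\tau_r+h,\tau_r+2h)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:exact}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on $\Omega_N$. Up to a constant, $\frac N2\log(\mathrm{RSS}/N)$ is the minimum over $\sigma^*>0$ of $\mathrm{RSS}/(2\sigma^{*2})+N\log\sigma^*$. Holding $\hat s,\hat\phi,\hat\sigma$ fixed therefore shows that the BMDL estimator satisfies (D4), with $\hat g=\hat\theta/\hat\omega$. The prewhitened estimator satisfies (D4) with the identity in place of $\Psi$ and with $\xi$ in place of $z$.

Condition (D1) follows from (A2) and Lemma \ref{lem:nuis}, because the inverse filter has uniformly summable coefficients near a causal $\phi$. Condition (D2) follows from Lemma \ref{lem:code} and (A3), and (D3) from \eqref{eq:z}. Also $\Delta_r=\{1+o(1)\}\delta_r$ and $E_r^2\le\delta_r^2\ell_r$. Lemmas \ref{lem:spurious} and \ref{lem:detect} now give everything except \eqref{eq:loc}.

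Let $\tau_r$ be strong, with $d=|\hat\tau_r-\tau_r|\ge1$. Move $\hat\tau_r$ to $\tau_r$, keeping the fitted levels, and let $J$ be the interval that is reassigned. The shrinking regime keeps at least half its length. So the penalty rises by at most $L\log2+\beta\{\one(\tau_r\notin\D)-\one(\hat\tau_r\notin\D)\}$. On $J$, the absolute error falls from at least $7\Delta_r/8$ to at most $\Delta_r/8$. By \eqref{eq:move} and (D4),
\begin{equation}\label{eq:basic}
\tfrac14\delta_r^2d+\beta\{\one(\hat\tau_r\notin\D)-\one(\tau_r\notin\D)\}\le2\delta_r|\zeta(J)|+C .
\end{equation}

Let $\epsilon_r^*(d)$ be the maximum of $|\epsilon(J')|$ over intervals of integers $J'\subset[\tau_r-d-p,\tau_r+d+p]$. Up to a bounded term, $\zeta(J)$ is a combination of at most $(p+1)^2$ such sums, with bounded coefficients. The right side of \eqref{eq:basic} is thus at most $C_1\delta_r\epsilon_r^*(d)+C_1$ for a constant $C_1$. Hence \eqref{eq:loc} holds, also when $d=0$, with
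\[
V_r=\sup_{d\ge1}\left\{C_1\delta_r\epsilon_r^*(d)+C_1-\delta_r^2d/8\right\}_+ .
\]

Let $x\ge\max(2C_1,4B^2)$ and $d_i=2^ix/\delta_r^2$, so that $d_i\ge1$. If $V_r>x$, take a $d$ at which the expression in braces exceeds $x$, and the least $i\ge0$ with $d\le d_i$. Then $C_1\delta_r\epsilon_r^*(d_i)>2^ix/16$. By \eqref{eq:max},
\[
P(V_r>x)\le\sum_{i\ge0}2e^{-c2^ix}\le Ce^{-cx}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
If $\tau_r\in\D$ and $\hat\tau_r\ne\tau_r$, then \eqref{eq:loc} forces $V_r\ge\min(\beta,\delta_r^2h_r/8)$. The tail bound and a union bound give (a).

For (b), the term in braces in \eqref{eq:loc} is at least $-1$. It is negative only when $\tau_r\notin\D$ and $\hat\tau_r\in\D$. In that case $|\hat\tau_r-\tau_r|\ge h_r$, and $\delta_r^2h_r\ge16\beta$ implies $\delta_r^2|\hat\tau_r-\tau_r|\le16V_r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:screen}}

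Write $m=m^0$. The \emph{signal} of a triplet is $|\langle f,\theta\rangle|/\omega$. An interval $[t_1,t_3)$ \emph{straddles} $\tau$ if $t_1<\tau<t_3$.

We use the following union bound three times. Let $f_i$ be nonrandom unit vectors, each constant on at most two intervals and zero elsewhere. Let $x_i$ be numbers with $\sum_ie^{-x_i}\to0$. The remainder in \eqref{eq:z} is uniformly $O_P(1)$, since it consists of bounded terms and presample errors. Gaussian tail bounds for the other terms show that, with probability tending to one,
\begin{equation}\label{eq:union}
|\langle f_i,\xi\rangle|\le\{1+o(1)\}\sqrt{2x_i}\qquad\text{for all }i.
\end{equation}
We work on $\Omega_N$ and on the three resulting events.

\emph{Step 1: significant spans carry signal.} The points of a triplet whose span has type $(j,i)$ lie in a range of length $2^{j+1}$, on a fixed grid of mesh greater than $2^{j-1}/q$. There are thus at most $(4q+1)^3$ such triplets. By Lemma \ref{lem:code}, \eqref{eq:union} applies to all triplets with $x=(1+\varepsilon/2)w(S)$. It gives $|\langle f,\xi\rangle|\le(1+\varepsilon/2)\sqrt{2w(S)}$.

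Every significant span therefore has a triplet with signal at least $c\sqrt{w(S)}$, and so straddles a changepoint. This settles the case $m=0$. Assume $m\ge1$ from now on.

\emph{Step 2: each changepoint has a short significant span.} Call a triplet adequate for $r$ if its span $S$ lies in $R_r\cup R_{r+1}$ and its signal is at least $(1+3\varepsilon/2)\{\sqrt{2w(S)}+\sqrt{2\log m}\}$.

To construct one, note that $\ell_r\ge E_r^2/\delta_r^2\ge cq$. Start with the points
\[
\tau_r-\min(N_r,\ell_rq^{1/3}),\qquad\tau_r,\qquad\tau_r+\min(N_{r+1},\ell_rq^{1/3}).
\]
Round them to the dyadic grid with mesh in $(\ell_rq^{-1/3}/2,\ell_rq^{-1/3}]$, moving the outer points inward. The result is a triplet with signal $\{1+O(q^{-1/3})\}E_r$. Its span has length at most $q\ell_r$ and covers at least half of $G_r$, so its weight is at most $w_r+\log2$. It is therefore adequate.

Fix an adequate triplet with shortest span $S_r$, and put $x_r=w(S_r)+\log m$. We claim that
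\begin{equation}\label{eq:Sr}
\delta_r^2|S_r|\le Cq\,x_r .
\end{equation}
Let $h=|S_r|/(4q)\le\ell_r/4$, and suppose that $\delta_r^2h\ge Cx_r$ for a large $C$. Then $h\ge cq$. Rounding $(\tau_r-h,\tau_r,\tau_r+h)$ as above, with $h$ in place of $\ell_r$, gives a triplet with signal $\{1+o(1)\}\delta_r\sqrt{h/2}$. Its weight is at most $w(S_r)+\log(8q)\le2w(S_r)$. It is a shorter adequate triplet, which is a contradiction.

Apply \eqref{eq:union} to the $m$ chosen triplets, with $x=\log m+\sqrt q$. This shows that every $S_r$ is significant. The spans $S_1,S_3,\ldots$ are disjoint, so with Step 1,
\[
m/2\le\tilde m\le m .
\]

\emph{Step 3: the minimal spans lie in a small nonrandom family.} Let $S=[t_1,t_3)$ be a minimal significant span. It properly contains no $S_r$, so it straddles at most two changepoints. For a straddled $\tau_r$, put $d=\min(\tau_r-t_1,t_3-\tau_r)$. Minimality also gives $d\le\min(|S|,|S_r|)$.

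A contrast sums to zero and has $\|f\|_\infty^2\le q/|S|$. So $\tau_r$ contributes at most $\delta_rd\sqrt{q/|S|}$ to the signal. By Step 1 and \eqref{eq:Sr}, one of the straddled changepoints satisfies, with $\lambda=|S|/|S_r|$,
\[
c\,w(S)\le\frac{q\delta_r^2d^2}{|S|}\le Cq^2x_r\min(\lambda,1/\lambda).
\]
Since $S$ and $S_r$ overlap, \eqref{eq:reg} gives $w(S_r)\le w(S)+\log(1+\lambda)$. Hence
\[
\max(\lambda,1/\lambda)\le Cq^2\{1+\log(1+\lambda)+\log m\},
\]
which forces $\max(\lambda,1/\lambda)\le(qm)^3$.

For each $r$, this leaves $O(\log(qm))$ types for $S$. By the count in Step 1, all minimal spans belong to a nonrandom family of at most $(qm)^4$ intervals. All bin endpoints therefore belong to a nonrandom set of at most $(qm)^7$ times.

\emph{Step 4: the averaged data satisfy (D3).} Apply \eqref{eq:union}, with $x=15\log(qm)$, to the normalized indicators of all intervals with endpoints in this set. It gives $|\xi(J)|\le6\sqrt{|J|\log(qm)}$ whenever $J$ is a union of consecutive bins.

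Let bars denote bin averages. For $J'$ inside a bin $I$, we have $\bar\xi(J')=\xi(I)|J'|/|I|$, so the same bound holds for $\bar\xi(J')$. Any interval consists of consecutive whole bins and at most two partial bins. Also $\log(qm)\le\tilde w$. Thus $|\bar\xi(J)|\le18\sqrt{|J|\tilde w(J)}$ for all $J$.

The vector $\bar\vartheta-\vartheta$ sums to zero on each bin, and vanishes on bins that straddle no changepoint. Each $S_r$ contains a minimal significant span, which must straddle $\tau_r$. A bin $I$ straddling $\tau_r$ thus lies in $S_r$ and has $2\le|I|\le\lceil|S_r|/q^2\rceil$. By \eqref{eq:Sr}, $\delta_r^2|I|\le Cx_r/q$. For $J'\subset I$, we have $w(S_r)\le w(J')$, and so
\[
|(\bar\vartheta-\vartheta)(J')|\le2\delta_r|J'|\le C\sqrt{|J'|x_r/q}\le\sqrt{|J'|\tilde w(J')}.
\]
Together with \eqref{eq:mono}, these bounds give $|(\bar Y-\vartheta)(J)|\le20\sqrt{|J|\tilde w(J)}$ for every $J$.

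\emph{Step 5: conclusion.} The selection step now satisfies (D1)--(D4), with $(\Psi,z,w,q,\beta)$ replaced by $(I_N,\bar Y-\vartheta,\tilde w,\sqrt q,0)$. The two energy assumptions give
\[
\tfrac14A_1L\tilde w(G_r)\le\tfrac14A_1L(2w_r/\sqrt q+\log m)\le\{\tfrac14+o(1)\}E_r^2\le\Delta_r^2\ell_r .
\]
By Lemmas \ref{lem:spurious} and \ref{lem:detect}, there are exactly $m$ fitted changepoints. The $r$th is within $\ell_r/4$ of $\tau_r$, and its adjacent levels are accurate to $\Delta_r/8$.

The $r$th relocation window therefore contains $\tau_r$ and lies in $(\tau_{r-1},\tau_{r+1})$. Comparing the relocated time with $\tau_r$ gives \eqref{eq:basic}, with $\zeta(J)=\xi(J)$. The bound \eqref{eq:loc} follows as in Section \ref{app:main}. \qed

\subsection{Proofs of Theorem \ref{thm:sharp} and Proposition \ref{prop:price}}

For a Gaussian autoregression,
\[
x'\Gamma_N^{-1}x=x_{1:p}'\Gamma_p^{-1}x_{1:p}+\sigma^{-2}\sum_{t>p}(\Phi x)_t^2 .
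\]
Hence, for intervals $Q$ and $Q'$,
\begin{equation}\label{eq:gauss}
\one_Q'\Gamma_N^{-1}\one_Q=|Q|/\omega^2+O(1),\qquad|\one_Q'\Gamma_N^{-1}\one_{Q'}|\le C\min(|Q|,|Q'|).
\end{equation}
The second quantity vanishes when the intervals are more than $p$ apart.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) The interval $G_r$ contains a whole regime, so it meets $\D$. By \eqref{eq:wr}, $w_r\le\{1+o(1)\}\log\cN$. Also $E_r^2\ge\log\cN\ge A_1L\log M$, and $M\le\sqrt{4N}$ by \eqref{eq:Nbound}. Theorem \ref{thm:screen} thus applies along every sequence of members of the class.

(b) Passing to a subsequence, assume that $\log M/\log\cN\to\gamma\in[0,1/2]$. Put $k=\lceil\log\cN\rceil$. We thin the $\cN$ cells counted by $\cN(\ell)$ to obtain nearly orthogonal alternatives.

First discard cells longer than $N/(k+1)$. By \eqref{eq:Nbound}, there are at most $4(k+1)$ of them. At each remaining level $j$, keep the first cell, which contains $1\in\D$, and the cells $Q$ with at least $k|Q|$ observations on both sides. At most $2k$ cells are lost per level, so at least a fraction $1/(2k+1)$ remains. Next keep only the most populous residue class of levels modulo $k$. Within each level, keep every $(k+1)$th remaining cell, starting with the first.

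If $\gamma>0$, the second hypothesis in (b) holds, so there are $\cN^{o(1)}$ levels. In this case keep only the most populous level, and drop its first cell. In both cases, the number $n$ of cells retained satisfies $\log n\sim\log\cN$.

Put $E_0=(1-\varepsilon/2)(1+\sqrt\gamma)\sqrt{2\log\cN}$. Let $\theta_Q$ be the positive multiple of $\one_Q$ with $\theta_Q'\Gamma_N^{-1}\theta_Q=E_0^2$. By \eqref{eq:gauss} and $\ell\ge\log\cN$, its height is at most $3\omega$. Its other regimes meet $\D$ and have length at least $k|Q|$, so its energies are $\{1+o(1)\}E_0$. Hence $\theta_Q$ belongs to $\mathcal F=\mathcal F(\ell,M,(1-\varepsilon)E^*)$, as does $0$. If $\gamma>0$, so does any sum of at most $M/2$ distinct $\theta_Q$, because at least $k$ cells meeting $\D$ separate any two retained cells.

Let $U_Q=\theta_Q'\Gamma_N^{-1}(X-s)/E_0$. Under $\theta=0$ these variables are standard normal. By \eqref{eq:gauss}, they are independent within a level, and their correlations across levels are at most $C2^{-k/2}$ in modulus.

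\emph{Case $\gamma=0$.} We use the standard truncated second moment method. The likelihood ratio of $\theta_Q$ to $0$ is $\Lambda_Q=\exp(E_0U_Q-E_0^2/2)$. Put
\[
\Lambda=\frac1n\sum_Q\Lambda_Q,\qquad\Lambda'=\frac1n\sum_Q\Lambda_Q\one(\Lambda_Q\le n^{1-\varepsilon/4}).
\]
Under $\theta_Q$, $\log\Lambda_Q$ is normal with variance $E_0^2$ and mean $E_0^2/2\le(1-\varepsilon/2)\log n$. Hence, with expectations taken under $\theta=0$, $\mathbb E\Lambda'\to1$. Moreover,
\[
\mathbb E\Lambda'^2\le n^{-\varepsilon/4}+\exp(CE_0^22^{-k/2})\longrightarrow1 .
\]
Since $\Lambda\ge\Lambda'$ and $\mathbb E\Lambda=1$, it follows that $\mathbb E|\Lambda-1|\to0$. The uniform mixture over the $\theta_Q$ thus approaches the null law in total variation. The null has no changepoints and each $\theta_Q$ has at least one, which proves the claim.

\emph{Case $\gamma>0$.} Include each $\theta_Q$ in the mean independently with probability $\rho=M/(4n)$. Since $M\to\infty$, this prior gives $\mathcal F$ probability tending to one. The number of changepoints is twice the number of inclusions.

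The $U_Q$ are sufficient and independent, with unit variance and mean $E_0$ or $0$. So the inclusions are independent under the posterior, with probabilities $\pi_Q$ that depend only on $U_Q$. Let $V=\sum_Q\min(\pi_Q,1-\pi_Q)$, and let $\bar G$ be the standard normal tail. Each summand has expectation equal to the Bayes risk of a threshold test, so
\[
\mathbb EV=n\inf_u\{(1-\rho)\bar G(u)+\rho\bar G(E_0-u)\}.
\]
For every $u$, either $u\le(1-\varepsilon/2)\sqrt{2\log\cN}$ or $E_0-u\le(1-\varepsilon/2)\sqrt{2\gamma\log\cN}$. As $n=\cN^{1+o(1)}$ and $n\rho=\cN^{\gamma+o(1)}$, we get $\mathbb EV\to\infty$. The summands of $V$ are independent and lie in $[0,1]$, so $V\to\infty$ in probability.

The posterior variance $v$ of the number of inclusions is at least $V/2$. Its characteristic function is bounded in modulus by $\exp\{-2v\sin^2(t/2)\}$. By Fourier inversion, every value has posterior probability $O(v^{-1/2})$. Every estimator is therefore wrong with probability tending to one under this prior.
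\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
By \eqref{eq:gauss}, the likelihood ratio of $P_{\tau+d}$ to $P_\tau$ has second moment at most $e^{C\delta^2d}$ under $P_\tau$. The Cauchy--Schwarz inequality gives
\[
P_{\tau+d}(\hat\tau\ne\tau)^2\le e^{C\delta^2d}\,P_\tau(\hat\tau\ne\tau).
\]
Choose $d\le N/4$ with $\delta^2d\to\infty$ so slowly that the right side tends to zero.
\end{proof}

\end{document}
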